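# A Short Proof of the Approximation Bound for Neural Generators of Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform order statistics (OS) can be sampled without sorting, using only the exponential cdf, its inverse and weighted sums. Pachebat [2025] showed that ReLU networks of size $\mathcal O(\varepsilon^{-2}\ln\varepsilon^{-1})$ can replace these two functions, at an expected error of $\mathcal O(\varepsilon\ln N)$ in each of the $N$ coordinates. We give a short proof of this theorem, with the same constants in the error bound. We round down the derivative of the inverse cdf and integrate it. This gives the first network, and its inverse is the second. The proof needs no approximation theorem, truncation, rescaling or tail estimate, and the networks have one hidden layer and $\mathcal O(\varepsilon^{-1})$ neurons. A few more lines remove the factor $\ln N$ and cover Schucany's recursion.

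## 1 Introduction

Sorted random vectors must be simulated whenever decisions depend on ranks, as in portfolios built from impact scores [Lo and Zhang, 2021]. With this motivation, Pachebat [2025] asked how large a ReLU network must be to generate OS. The main result of that paper, its Theorem 2, concerns Sukhatme's sampler, whose only nonlinear parts are the exponential cdf $F$ and its inverse $Q$.

The original proof handles these two functions separately. It truncates $Q$ near its singularity, rescales it into a Sobolev unit ball, applies the approximation theorem of Yarotsky [2017], scales back, and estimates the discarded tail. It then restricts $F$ to a bounded interval and goes through a second rescaling and a second application of Yarotsky's theorem.

We use a single polygonal curve. Read along one axis it approximates $Q$, and read along the other it approximates $F$. Both error bounds come from integrating the same rounding inequality.

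**Contributions.** (i) An elementary proof of Theorem 2 of Pachebat [2025], with explicit networks of at most $7/\varepsilon$ neurons in total; (ii) for the same networks, a relative error bound that does not grow with $N$; (iii) the same guarantee for Schucany's sampler, with $\mathcal O(\varepsilon^{-1})$ neurons per step. The proof of (i) does not use (ii) or (iii).

## 2 Background

Let $U_1,\dots,U_N$ be i.i.d. $\mathrm{Unif}(0,1)$. For $x\ge0$ and $0\le u\le1$, write

$$F(x)=1-e^{-x},\qquad Q(u)=F^{-1}(u)=\int_0^u\frac{dt}{1-t},$$

with $Q(1)=\infty$ and $F(\infty)=1$. The $r$-th smallest of $N$ uniforms has mean $r/(N+1)$. Two classical samplers produce the whole sorted vector [David and Nagaraja, 2004].

**Schucany recursion (uniforms).** Set

$$V_0=U_N^{1/N},\qquad V_r=V_{r-1}\,U_r^{1/(N-r)}\quad(1\le r\le N-1).\tag{1}$$

Then $(V_0,\dots,V_{N-1})$ has the law of $N$ i.i.d. uniforms in decreasing order [Schucany, 1972]. Algorithm 1 replaces each update by a network with two inputs and returns $\hat V_r$.

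**Sukhatme representation (exponentials).** Set

$$Z_r=\sum_{i=1}^r\frac{Q(U_i)}{N-i+1},\qquad U_{r:N}=F(Z_r)\quad(1\le r\le N).\tag{2}$$

Then $(U_{1:N},\dots,U_{N:N})$ has the law of $N$ i.i.d. uniforms in increasing order [Sukhatme, 1937]. Algorithm 2 feeds the same inputs to two networks $Q_{\rm NN}$ and $F_{\rm NN}$:

$$\hat Z_r=\sum_{i=1}^r\frac{Q_{\rm NN}(U_i)}{N-i+1},\qquad \hat U_{r:N}=F_{\rm NN}(\hat Z_r).\tag{3}$$

Pachebat [2025] writes $F^{-1}_{\rm NN}$ for $Q_{\rm NN}$. As in that paper, the neuron count $\mathcal C(\varepsilon)$ is the sum of the sizes of the two networks, which all coordinates share.

## 3 Theory

Fix $\varepsilon\in(0,1)$ and put $n=\lceil 2/\varepsilon\rceil$. The three statements below are proved in Appendix C.

**Theorem 1 (Sukhatme-based generator).** *There are ReLU networks $Q_{\rm NN}$ and $F_{\rm NN}$, depending only on $\varepsilon$, with one hidden layer of $n$ and $n+1$ neurons respectively, such that for all $1\le r\le N$,*

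$$\mathbb E\,|\hat U_{r:N}-U_{r:N}|\le\varepsilon\Big[1+2\sum_{i=1}^r\frac1{N-i+1}\Big].\tag{4}$$

*In particular, $\mathcal C(\varepsilon)=2n+1\le7/\varepsilon$.*

This contains Theorem 2 of Pachebat [2025]. The error bound there is exactly (4), which is at most $\varepsilon(3+2\ln N)$. With $L=\ln(1/\varepsilon)$, the neuron count allowed there is

$$c\,\varepsilon^{-2}(2L+1)+c\,\varepsilon^{-1}L(L+\ln L+1),\tag{5}$$

which is asymptotic to $2c\,\varepsilon^{-2}L$. Since $L\ln L\ge-1/e$, the quantity (5) is at least $c\,\varepsilon^{-1}(1+L\ln L)\ge c/(2\varepsilon)$. So $c=14$ works for every $\varepsilon\in(0,1)$.

**Theorem 2 (No growth with $N$).** *The networks constructed for Theorem 1 also satisfy, for all $1\le r\le N$,*

$$\mathbb E\,|\hat U_{r:N}-U_{r:N}|\le5\varepsilon\,\mathbb E\,U_{r:N}=\frac{5\varepsilon r}{N+1}.\tag{6}$$

**Theorem 3 (Schucany-based generator).** *There are ReLU networks $G_1,\dots,G_{N-1}$, each with two hidden layers and $3n+1$ neurons, such that Algorithm 1 satisfies, for all $1\le r\le N-1$,*

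$$\mathbb E\,|\hat V_r-V_r|\le\frac{5\varepsilon(r+1)}{N+1}.\tag{7}$$

**Discussion and intuition.** The obstacle is that the slope $Q'(t)=1/(1-t)$ is unbounded. Rounding $1-t$ *up* to a finite grid makes the slope bounded and piecewise constant in one step. It also makes the error one-sided, so the $L_1$ error is a difference of means. An error in the slope at $t$ affects only the inputs above $t$, which have probability $1-t$. This factor cancels the singularity, so the tail needs no separate treatment.

Taking the networks to be inverse to each other saves a second construction. It also makes the intermediate conversions in Schucany's recursion cancel. As a result, $r$ steps of that sampler cost $\mathcal O(r/\varepsilon)$ neurons, whereas the count in Theorem 1 of Pachebat [2025] has order $\varepsilon^{-(N-1)}$ for fixed $N$.

Finally, $Q_{\rm NN}$ is nonnegative and $F_{\rm NN}$ is a cdf. The output of Algorithm 2 is therefore sorted and lies in $[0,1]^N$ for every input.

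## 4 Discussion

**Related work.** The problem, the two neural algorithms and the bound (4) are due to Pachebat [2025], whose proof is the only earlier one we know. The last step of our proof, which combines the two scalar errors through the Lipschitz property of $F$, is taken from there.

Our other ingredients are classical, and our contribution is their combination. The link between polygons, histogram laws and shallow ReLU networks is spelled out by Perekrestenko et al. [2020]. Wehenkel and Louppe [2019] build invertible networks by integrating a positive function. Polynomially graded meshes are a standard treatment of endpoint singularities [Rice, 1969], and our $F_{\rm NN}$ is an Euler polygon for $y'=1-y$, stopped at height $1$. Giles and Sheridan-Methven [2020] approximate the Gaussian inverse cdf by piecewise linear functions on geometric intervals, with a separate estimate for the singular interval. ReLU networks can also sort exactly [Siegel, 2022], but such networks grow with $N$ and do not have the form (3).

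**Limitations.** We chose the construction for the brevity of its analysis and do not claim that its size is optimal. For the related task of converting between uniform and Gaussian variables, deep networks reach size polylogarithmic in $1/\varepsilon$ [Bailey and Telgarsky, 2018]. Our results concern the existence of networks and say nothing about training.

**Conclusion and outlook.** One rounded derivative gives both networks of the Sukhatme-based generator and both of their error bounds. A natural next question is whether the same device handles the OS of heavy-tailed laws, where the final quantile map is unbounded.

## A Algorithms

Both algorithms take $U_1,\dots,U_N$ as input. Their exact counterparts are (1) and (2).

**Algorithm 1 (Schucany).**

1. Set $\hat V_0=U_N^{1/N}$.
2. For $r=1,\dots,N-1$, set $\hat V_r=G_{N-r}(\hat V_{r-1},U_r)$.

**Algorithm 2 (Sukhatme).**

1. Set $\hat Z_0=0$.
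2. For $r=1,\dots,N$, set $\hat Z_r=\hat Z_{r-1}+Q_{\rm NN}(U_r)/(N-r+1)$ and $\hat U_{r:N}=F_{\rm NN}(\hat Z_r)$.

Both loops, as printed in Pachebat [2025], involve $1/(N-r)$ at $r=N$. We follow the representations (2) and (3) of that paper, so the first loop stops at $N-1$ and the second divides by $N-r+1$.

## B Polygons as ReLU Networks

Let $0=t_0<t_1<\dots<t_m\le\infty$. If $g$ is continuous, vanishes at $0$, and has slope $b_k$ on $(t_{k-1},t_k)$, then between $0$ and $t_m$,

$$g(x)=\sum_{k=1}^m(b_k-b_{k-1})\max(x-t_{k-1},0),\qquad b_0=0.\tag{8}$$

Indeed, both sides vanish at $0$ and have the same slopes. Such a function with $m$ affine pieces is thus a ReLU network with one hidden layer of $m$ neurons.

## C Proofs

### C.1 Proof of Theorem 1

For $0\le t<1$, let $s=s(t)\in(0,1]$ be $\sqrt{1-t}$ rounded up to a multiple of $1/n$. Factoring the difference of squares gives

$$0\le s^2-(1-t)\le\frac{2s}{n}\le\varepsilon s.\tag{9}$$

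Define

$$Q_{\rm NN}(u)=\int_0^u\frac{dt}{s(t)^2}.$$

This is an increasing bijection from $[0,1]$ onto an interval $[0,T]$, with $n$ affine pieces. Let $F_{\rm NN}$ be its inverse, continued by the constant $1$ on $[T,\infty)$. By (8), these are networks with $n$ and $n+1$ neurons.

By (9), $1-t\le s^2\le1+\varepsilon-t$. Integrating the reciprocals gives

$$Q\Big(\frac u{1+\varepsilon}\Big)\le Q_{\rm NN}(u)\le Q(u).\tag{10}$$

Put $u=F_{\rm NN}(x)$ with $x\in[0,T]$, and apply $F$ to get

$$F(x)\le F_{\rm NN}(x)\le(1+\varepsilon)F(x).\tag{11}$$

This persists for $x>T$, where $F_{\rm NN}$ stays at $1$ while $F$ increases towards $1$.

Exchanging the order of integration (the integrand is nonnegative) and using (9) again,

$$\mathbb E\big[Q(U_i)-Q_{\rm NN}(U_i)\big]=\int_0^1(1-t)\Big(\frac1{1-t}-\frac1{s^2}\Big)dt\le\int_0^1\frac{\varepsilon\,dt}{s}\le\int_0^1\frac{\varepsilon\,dt}{\sqrt{1-t}}=2\varepsilon.\tag{12}$$

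Finally, $0\le\hat Z_r\le Z_r$ by (10). Since $F$ is 1-Lipschitz and at most $1$, (11) gives

$$|\hat U_{r:N}-U_{r:N}|\le\varepsilon F(\hat Z_r)+F(Z_r)-F(\hat Z_r)\le\varepsilon+\sum_{i=1}^r\frac{Q(U_i)-Q_{\rm NN}(U_i)}{N-i+1}.\tag{13}$$

Taking expectations and using (12) proves (4). ∎

### C.2 Proof of Theorem 2

Call a pair $(A,\hat A)$ of random variables *close* if $0\le\hat A\le A$ and

$$\mathbb E F(\hat A)\ge\mu\,\mathbb E F(A),\qquad \mu=\max(1-4\varepsilon,0).$$

For a close pair, (11) gives

$$\mathbb E\,|F_{\rm NN}(\hat A)-F(A)|\le\varepsilon\,\mathbb E F(\hat A)+\mathbb E\big[F(A)-F(\hat A)\big]\le5\varepsilon\,\mathbb E F(A).\tag{14}$$

It therefore suffices to show that $(Z_r,\hat Z_r)$ is close.

*Each summand is close.* Let $U$ be uniform and $0<a\le1$. Then $\mathbb E F(aQ(U))=a/(1+a)\ge a/2$. By (12) and the Lipschitz property of $F$,

$$\mathbb E\big[F(aQ(U))-F(aQ_{\rm NN}(U))\big]\le2\varepsilon a\le4\varepsilon\,\mathbb E F(aQ(U)).\tag{15}$$

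*Sums of independent close pairs are close.* Let $\phi(p,q)=p+q-pq$, so that $F(x+y)=\phi(F(x),F(y))$. On $[0,1]^2$, the function $\phi$ is nondecreasing in each variable, and $\phi(\mu p,\mu q)\ge\mu\,\phi(p,q)$ because $\mu^2\le\mu$. For independent close pairs $(A,\hat A)$ and $(B,\hat B)$, it follows that

$$\mathbb E F(\hat A+\hat B)=\phi\big(\mathbb E F(\hat A),\mathbb E F(\hat B)\big)\ge\mu\,\phi\big(\mathbb E F(A),\mathbb E F(B)\big)=\mu\,\mathbb E F(A+B).$$

By induction $(Z_r,\hat Z_r)$ is close, and (14) gives (6). ∎

### C.3 Proof of Theorem 3

Define $G_m:[0,1]^2\to[0,1]$ by

$$G_m(v,u)=1-F_{\rm NN}\Big(Q_{\rm NN}(1-v)+\frac{Q_{\rm NN}(1-u)}m\Big).$$

This network has hidden layers of $2n$ and $n+1$ neurons. Put $A_0=Q(1-V_0)$ and $A_i=Q(1-U_i)/(N-i)$ for $1\le i\le N-1$. Define $\hat A_0,\dots,\hat A_{N-1}$ in the same way with $Q_{\rm NN}$ in place of $Q$. Then

$$1-V_r=F(A_0+\dots+A_r),\qquad1-\hat V_r=F_{\rm NN}(\hat A_0+\dots+\hat A_r).\tag{16}$$

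The first identity restates (1). The second holds for $r=0$ because $F_{\rm NN}\circ Q_{\rm NN}$ is the identity. It follows for all $r$ by induction, since for $x,y\ge0$,

$$F_{\rm NN}\big(Q_{\rm NN}(F_{\rm NN}(x))+y\big)=F_{\rm NN}\big(\min(x,T)+y\big)=F_{\rm NN}(x+y).$$

The pairs $(A_i,\hat A_i)$ are independent. Those with $i\ge1$ are close by (15). The pair with $i=0$ is close because (10) gives $F(\hat A_0)\ge F(A_0)/(1+\varepsilon)\ge\mu F(A_0)$. Their sum over $0\le i\le r$ is therefore close, and (14) and (16) yield

$$\mathbb E\,|\hat V_r-V_r|\le5\varepsilon\,\mathbb E[1-V_r]=\frac{5\varepsilon(r+1)}{N+1}.\qquad∎$$
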